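# One Extra Shadow Variable: Generalizing Trial Effects When the Shadow Variables Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

When $d$ effect modifiers recorded in a Randomized Controlled Trial (RCT) are absent from the target data, shadow variables can recover the Target population Average Treatment Effect (TATE). The analyst rarely knows which of the $p$ shared covariates are shadow variables. We ask how many must exist for the data to determine the TATE when their identity is unknown and selection is otherwise arbitrary. If the missing covariates follow a linear Gaussian regression in general position, the answer is $\lceil (p+d)/2\rceil$. We show that this majority requirement is exceptional. For almost every exponential-family regression with pairwise interactions, $d+1$ shadow variables suffice, for every $p$ and every selection mechanism. The criterion is a Lie bracket condition on the RCT distribution alone. Under regularity conditions, we construct an estimator that attains the parametric rate uniformly over selection mechanisms with bounded overlap. We also prove that $d+1$ cannot be lowered to $d$, and for one missing covariate we find the exact threshold for every interaction graph.

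## 1. Introduction

Generalizing an RCT requires adjustment for covariates that both modify the treatment effect and differ between populations. Li et al. (2025) allow $d$ of these covariates to be missing from one dataset. Their method, 2SDR, relies on *shadow variables*: shared covariates that predict the missing ones but have no direct influence on which dataset a unit belongs to.

Their assumption says only that such variables exist, while their identification proof treats them as known. 2SDR bridges this gap by testing candidates until $d$ have passed. However, passing shows only that a candidate is compatible with the data. Two candidates can both pass with infinite data and imply different TATEs (Example 2.4).

This raises a question: **how many valid shadow variables must exist before their identity stops mattering?**

Work on invalid instruments suggests a discouraging answer. Even in linear models, protection against all violations needs a majority of valid candidates. Fewer suffice if the violations are random, or if they cannot interact with the exposure (Appendix A). In our problem, both remedies would restrict the selection mechanism, which cannot be observed.

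We instead place the condition on the regression of the missing covariates on the shared ones, which the RCT reveals. Our contributions are as follows:

- We prove that, for almost every such regression, $d+1$ unknown shadow variables identify the TATE under **every** selection mechanism. Every set of size $d+1$ that passes the population test is then truly valid.
- We construct a root-$n$ estimator. It needs no model or smoothness for selection, and no minimum size for the violations.
- We prove sharpness in the Gaussian model. With $d$ shadow variables, root-$n$ estimation fails, and an arbitrarily small change in the regression destroys identification. The bracket condition is locally necessary in the same sense.

## 2. Preliminaries

### 2.1. Problem Formulation

We use Setting 1 of Li et al. (2025). Write $U\in\mathbb R^d$ for the missing covariates and $X\in\Omega\subset\mathbb R^p$ for the shared ones, where $\Omega$ is an open box and $p>d$. The RCT sample $\mathcal R$ (with $R=1$) contains $n_{\mathcal R}$ draws of $(U,X,T,Y)$. An independent target sample (with $R=0$) contains $n_{\mathcal O}$ draws of $X$. Let $P$ and $Q$ be the laws of $(U,X)$ in the RCT and the target.

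**Assumption 2.1. (Causal conditions.)** The RCT is randomized with positive assignment probabilities, $Y=Y(T)$, and $Y(1)-Y(0)\perp R\mid U,X$. The laws $P$ and $Q$ are mutually absolutely continuous.

The RCT then identifies $P$ and the conditional effect $\mu(u,x)$. Put
$$w=\frac{dQ}{dP},\qquad Kv(x)=\mathbb E_P[v(U,X)\mid X=x].$$
The TATE is $\tau=\mathbb E_P[w\mu]$, which we assume exists. The target data identify only $r=dQ_X/dP_X=Kw$.

**Definition 2.2. (Shadow sets.)** A set $A\subset\{1,\dots,p\}$ is a *shadow set* if $X_A\perp R\mid U,X_{-A}$. Equivalently, $w$ is a function of $(u,x_{-A})$. The set $A$ *passes* if $r=Kw'$ for some positive function $w'(u,x_{-A})$.

Passing is the population criterion of d'Haultfoeuille (2010) on which 2SDR is based. Relevance of $X_A$ will be imposed through rank conditions.

Let $\mathcal Q_s$ be the class of target laws having some shadow set of size $s$. For $\Lambda>1$, let $\mathcal Q_s(\Lambda)$ be the subclass with $1/\Lambda\le w\le\Lambda$. We say that *$s$ shadow variables identify the TATE* if any two laws in $\mathcal Q_s$ with the same $X$-marginal have the same TATE. A set of size $s$ is called an $s$-set, and "smooth" means $C^\infty$.

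### 2.2. TATE Identifiability with a Known Shadow Set

**Assumption 2.3. (Regression in the RCT.)** Under $P$, $X$ has a positive continuous density $f$ on $\Omega$, and
$$P(du\mid x)=\exp\{\eta(x)^\top u-\psi(\eta(x))\}\,\nu(du),$$
where $\eta$ is smooth and takes values in the interior of the natural parameter space.

The leading case is $U\mid X\sim N(\eta(X),I_d)$. The assumption concerns only the fully observed population. We write $m(x)=\mathbb E_P[U\mid X=x]$ and $J_A=\partial\eta/\partial x_A$.

If a shadow set $A$ is known and $J_A$ has rank $d$, completeness of exponential families determines $w$ (Newey & Powell, 2003; Miao et al., 2024). Completeness is not enough when $A$ is unknown.

**Example 2.4.** Let $X\sim N(0,I_2)$, $U\mid X\sim N(X_1+X_2,1)$ and $\mu=u$. The weights
$$w=e^{x_1-1/2},\qquad w'=e^{u-x_2-1}$$
have shadow sets $\{2\}$ and $\{1\}$. Both give $r=e^{x_1-1/2}$, so the data have the same law. Their TATEs are $1$ and $2$. This is a form of the known normal–logistic ambiguity (Miao et al., 2016).

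## 3. TATE Identifiability with Unknown Shadow Sets

If $A$ passes, then moving $x_A$ while holding $\eta$ fixed leaves $r$ unchanged. If $B$ also passes, we can alternate the two kinds of move. When they fail to commute, they reach directions that neither reaches alone.

A smooth vector field $V=\sum_{j\in A}v_j(x)\partial_j$ is an *$A$-field*. It is *$A$-null* if $V\eta=0$. The Lie bracket of two fields is $[V,W]=VW-WV$. Let $N_A(x)=\ker J_A(x)$, viewed as a subspace of $\mathbb R^p$.

**Definition 3.1. (Linked sets.)** Sets $A$ and $B$ are *linked at $x$* if:

1. $J_A(x)$ and $J_B(x)$ have rank $d$;
2. the $A$-null and $B$-null fields near $x$, together with their iterated brackets, span $N_{A\cup B}(x)$ at $x$.

All these fields take values in $N_{A\cup B}$, which has dimension $|A\cup B|-d$. Linkage is therefore an open condition on $x$. If $J_{A\cap B}$ has rank $d$, then $N_{A\cup B}=N_A+N_B$ and no brackets are needed. This overlap is what a majority rule guarantees. Brackets can also link disjoint sets.

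**Theorem 3.2. (Identification.)** *Under Assumptions 2.1 and 2.3, suppose that every pair of $s$-sets is linked at almost every $x\in\Omega$. Then two laws in $\mathcal Q_s$ with the same $X$-marginal are equal. In particular, $s$ shadow variables identify the TATE. If $Q\in\mathcal Q_s$, every $s$-set that passes is a shadow set.*

*Proof.* Let $w(u,x_{-A})$ and $w'(u,x_{-B})$ be positive, with $|A|=|B|=s$ and $Kw=Kw'=r$. All the claims follow once we show $w=w'$.

For an open set $O$, let $\mathcal W_A(O)$ consist of the measurable functions $v(u,x_{-A})$ for which $K|v|$ is locally integrable on $O$. Derivatives of $Kv$ are taken in the sense of distributions.

**Step 1.** Moments under one hypothesis.

**Lemma 3.3.** *Suppose that $J_A$ has rank $d$ on $O$, and let $v\in\mathcal W_A(O)$. Near each point of $O$, $K(e^{\epsilon|u|}|v|)$ is integrable for some $\epsilon>0$. In particular, $u_lv\in\mathcal W_A(O)$. Every $A$-field $V$ satisfies*
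$$VKv=\sum_{l=1}^d(V\eta_l)\{K(u_lv)-m_lKv\}.\tag{1}$$

**Step 2.** One formula for two hypotheses.

**Lemma 3.4.** *If $A$ and $B$ are linked throughout $O$, there are linear differential operators $M_1,\dots,M_d$ with smooth coefficients such that*
$$K(u_lv)=M_lKv\qquad\text{for all }v\in\mathcal W_A(O)\cup\mathcal W_B(O).\tag{2}$$

The two lemmas are proved in Appendices B and C.

**Step 3.** Equality of the conditional laws.

Let $O$ be the open set of full measure on which $A$ and $B$ are linked. Since $\int fr=1$ and $f$ is positive and continuous, $w\in\mathcal W_A(O)$ and $w'\in\mathcal W_B(O)$. Write $M^\alpha=M_1^{\alpha_1}\cdots M_d^{\alpha_d}$. Iterating (2) gives
$$K(u^\alpha w)=M^\alpha r=K(u^\alpha w')$$
for every multi-index $\alpha$. For almost every $x$, the measures $w(u,x)P(du\mid x)$ and $w'(u,x)P(du\mid x)$ therefore have the same moments. By Lemma 3.3, their moment generating functions are finite near zero. Hence they coincide. ∎

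The next theorem shows that linkage is typical as soon as $s=d+1$.

**Theorem 3.5. (One extra shadow variable suffices.)** *Fix any smooth $\eta^0:\Omega\to\mathbb R^d$. For Lebesgue-almost every choice of coefficients $a_j,b_{ij}\in\mathbb R^d$, the following hold.*

*(i) Under $\eta=\eta^0+\sum_ja_jx_j+\sum_{i<j}b_{ij}x_ix_j$, every pair of $(d+1)$-sets is linked at almost every $x$.*

*(ii) If $\Omega$ is bounded and $\varepsilon\ne0$ is small enough, then under*
$$\eta_\varepsilon=\sum_ja_jx_j+\varepsilon\sum_{i<j}b_{ij}x_ix_j$$
*every pair of $(d+1)$-sets is linked on all of $\overline\Omega$, using brackets of length at most $d+1$.*

The proof is in Appendix D. The exceptional set concerns only the observable regression, and no selection mechanism is excluded.

**Example 3.6. (An explicit imputation formula.)** Let $d=1$, $A=\{1,2\}$ and $B=\{3,4\}$, and suppose that $\partial_i\eta\neq0$ for $i\le4$. Define
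$$D_i=\frac{1}{\partial_i\eta}\,\partial_i,\qquad c_{ij}=\frac{\partial_i\partial_j\eta}{\partial_i\eta\,\partial_j\eta},\qquad \kappa=c_{13}-c_{14}-c_{23}+c_{24}.$$
The fields $V=D_1-D_2$ and $W=D_3-D_4$ are $A$-null and $B$-null. Direct calculation gives $[D_i,D_j]=c_{ij}(D_i-D_j)$, and so
$$[V,W]=\kappa(D_1-D_3)+(c_{23}-c_{24})V+(c_{24}-c_{14})W.\tag{3}$$
The sets are thus linked wherever $\kappa\ne0$. There, (3) shows that the following two expressions define the same operator:
$$L=D_1+\kappa^{-1}(W+c_{23}-c_{24})V=D_3+\kappa^{-1}(V+c_{14}-c_{24})W.$$
By (1), if either $A$ or $B$ is a shadow set, then
$$\mathbb E_Q[U\mid X]=m+Lr/r.$$

**Remark 3.7.** Step 3 also applies to signed measures, because their Fourier transforms are analytic on a strip. Consider an instrumental regression $Y=g(U,X_{-A})+e$ with $\mathbb E[e\mid X]=0$, integrable $g$, and an unknown $(d+1)$-set $A$. If the first stage satisfies Assumption 2.3 and the conclusion of Theorem 3.5(i), then $g$ is identified. The invalid instruments may interact arbitrarily with the treatment $U$.

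## 4. Two-Stage Min–Max TATE Estimation

Lemma 3.4 leads to an estimator that does not need to find the true shadow set:

- **(Stage I.)** For each pair of $s$-sets, use the RCT to build a bridge function that is valid if either set is a shadow set.
- **(Stage II.)** Average the bridge functions over the target sample and take a min–max.

In this section $\Omega$ is bounded.

### 4.1. Stage I: Pairwise Bridge Functions

**Definition 4.1. (Regular working model.)** A pair $(\hat P,\hat\mu)$ fitted to the RCT is *regular* if:

1. $\hat P$ satisfies Assumption 2.3, its conditional model extends to a neighborhood of $\overline\Omega$, and all pairs of $s$-sets are linked on $\overline\Omega$;
2. $\hat\mu=\sum_\alpha\hat\beta_\alpha(x)u^\alpha$ is a polynomial in $u$, with coefficients smooth near $\overline\Omega$;
3. the density $\hat f$, extended by zero, is $C^k$, where $k$ bounds the orders of the operators $\mathcal T_{AB}=\sum_\alpha\hat\beta_\alpha M^\alpha$ near $\overline\Omega$.

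Here the $M_l$ come from Lemma 3.4, applied to $\hat P$ and the unordered pair $\{A,B\}$. With $*$ denoting the formal adjoint, define
$$\hat h_{AB}=\hat h_{BA}=\frac{\mathcal T_{AB}^*\hat f}{\hat f}.$$
Computing this function requires differentiation only. No integral equation is solved.

### 4.2. Stage II: Aggregation

Let $\hat\tau_{AB}$ be the mean of $\hat h_{AB}(X)$ in the target sample. Set
$$\hat\tau=\min_{|A|=s}\ \max_{|B|=s}\ \hat\tau_{AB}.$$
To state the error bound, write
$$\sigma^2=\max_{A,B}\int(\hat h_{AB}^2+\hat\mu^2)\,d(P+\hat P),\qquad H^2=\int\Big(\sqrt{dP}-\sqrt{d\hat P}\Big)^2.$$

**Theorem 4.2. (Uniform error bound.)** *Under Assumption 2.1, let the working model be regular and let $\sigma<\infty$. Then every $Q\in\mathcal Q_s(\Lambda)$ satisfies*
$$\sqrt{\mathbb E[(\hat\tau-\tau)^2\mid\mathcal R]}\ \le\ \sigma\sqrt{\frac{\Lambda\binom ps}{n_{\mathcal O}}}+2\Lambda\sigma H+\Lambda\,\mathbb E_P|\hat\mu-\mu|.$$

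The true $P$ need not satisfy Assumption 2.3 here, so the bound also covers misspecification. The selection mechanism enters only through $\Lambda$. The next result gives a concrete model in which all three terms have the parametric rate.

**Corollary 4.3. (Root-$n$ estimation.)** *Let $\Omega=(-1,1)^p$ and*
$$f\propto e^{g(x)}\prod_j(1-x_j^2)^{2k+1},\qquad U\mid X\sim N(\eta(X),I_d),\qquad \mu=\beta_0(x)+\beta(x)^\top u.$$
*Let $g,\eta,\beta_0,\beta$ be polynomials of known degree, with coefficients estimated at rate $n_{\mathcal R}^{-1/2}$. Suppose that all pairs of $s$-sets are linked on $\overline\Omega$ by brackets of length at most $k$, where $k\ge1$. Then*
$$\hat\tau-\tau=O_p\big(n_{\mathcal R}^{-1/2}+n_{\mathcal O}^{-1/2}\big)\quad\text{uniformly over }\mathcal Q_s(\Lambda).$$
*For the regressions of Theorem 3.5(ii), this applies with $s=k=d+1$.*

The proofs are in Appendices E and F.

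## 5. Sharpness

### 5.1. Setup

Throughout this section, $\Omega$ is bounded and $U\mid X\sim N(\eta(X),I_d)$, with $\eta$ smooth near $\overline\Omega$. The effect is $\mu=\beta_0(x)+\beta(x)^\top u$, with coefficients continuous on $\overline\Omega$.

**Definition 5.1.** We call $s$ shadow variables *insufficient* if both of the following hold for every $\Lambda>1$.

(a) There are smooth $\eta_k\to\eta$, uniformly on $\overline\Omega$ with all derivatives, such that under each $\eta_k$ two laws in $\mathcal Q_s(\Lambda)$ have equal $X$-marginals and different TATEs.

(b) Under $\eta$ itself, even when $P$ and $\mu$ are known, for every $C>0$,
$$\liminf_{n_{\mathcal O}\to\infty}\ \inf_{\tilde\tau}\ \sup_{Q\in\mathcal Q_s(\Lambda)}\Pr\big(|\tilde\tau-\tau|\ge Cn_{\mathcal O}^{-1/2}\big)\ge\tfrac12.$$

### 5.2. Lower Bounds

**Theorem 5.2.** *(i) Suppose that $\beta\not\equiv0$. Suppose also that, for every $d$-set $A$, the map $x\mapsto(\eta(x),x_{-A})$ is a diffeomorphism from a neighborhood of $\overline\Omega$ onto its image. Then $d$ shadow variables are insufficient.*

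*(ii) Let $A,B$ be $s$-sets. Suppose that, on a nonempty open set, $J_A$ and $J_B$ have rank $d$ but $A$ and $B$ are nowhere linked. Then there are a box inside this set and an index $l$ such that $s$ shadow variables are insufficient for $\mu=u_l$ and every covariate density $f$ on that box.*

The proof is in Appendix G.

For almost every coefficient vector and small $\varepsilon$, the regression $\eta_\varepsilon$ satisfies the hypothesis of (i), since each map is a small $C^1$ perturbation of an invertible linear map. In the model of Corollary 4.3 with $\eta=\eta_\varepsilon$ and $\beta\not\equiv0$, **uniform root-$n$ estimation is therefore possible exactly when $s\ge d+1$.**

### 5.3. Exact Identification Thresholds

**Theorem 5.3.** *Let $\beta$ be a nonzero constant vector.*

*(i) Let $\eta=\sum_ja_jx_j$, where any $d$ of the $a_j$ are linearly independent. Then $s$ shadow variables identify the TATE if and only if $2s\ge p+d$.*

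*(ii) Let $d=1$, let $\Gamma$ be a simple graph on $\{1,\dots,p\}$, and let*
$$\eta=\sum_ja_jx_j+\sum_{ij\in\Gamma}b_{ij}x_ix_j.$$
*For almost every coefficient vector such that $\partial_1\eta$ has no zero on $\overline\Omega$, $s$ shadow variables identify the TATE if and only if $s\ge2$ and every two disjoint $s$-sets are joined by an edge of $\Gamma$.*

The proof is in Appendix H. The majority rule is the case of the graph with no edges. With one missing covariate and $p=100$, the empty graph needs 51 valid shadow variables and the complete graph needs two.

## 6. Conclusion

Not knowing the shadow variables typically costs one extra variable, however many candidates there are. At the population level, the stopping rule of 2SDR should therefore require $d+1$ variables to pass jointly, and linkage should be checked in the RCT.

Some limitations remain. The existence of $d+1$ valid variables is still an assumption, and the candidates must be continuous. The estimator enumerates pairs of subsets. Its constant can be large when interactions are weak, as the factor $\kappa^{-1}$ in Example 3.6 shows. We report no experiments and make no claim of efficiency.

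## References

- Cai, T. T. and Low, M. G. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.
- Chen, J. and Shao, J. Instrument, variable and model selection with nonignorable nonresponse. arXiv:2509.12557, 2025.
- Chen, J., Shao, J., and Fang, F. Instrument search in pseudo-likelihood approach for nonignorable nonresponse. *Ann. Inst. Statist. Math.*, 2021.
- d'Haultfoeuille, X. A new instrumental method for dealing with endogenous selection. *J. Econometrics*, 2010.
- Efron, B. Tweedie's formula and selection bias. *JASA*, 2011.
- Guo, Z., Zheng, M., and Bühlmann, P. Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808, 2022.
- Härdle, W. and Stoker, T. M. Investigating smooth multiple regression by the method of average derivatives. *JASA*, 1989.
- Hartford, J., Veitch, V., Sridhar, D., and Leyton-Brown, K. Valid causal inference with (some) invalid instruments. *ICML*, 2021.
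- Hörmander, L. Hypoelliptic second order differential equations. *Acta Math.*, 1967.
- Juditsky, A. and Nemirovski, A. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference*, 2020.
- Kang, H., Zhang, A., Cai, T. T., and Small, D. S. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 2016.
- Li, B., Wang, Y., Wu, A., Ma, M., Xiong, R., and Kuang, K. Generalizing causal effects from randomized controlled trials to target populations across diverse environments. *ICML*, 2025.
- Li, W., Miao, W., and Tchetgen Tchetgen, E. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *JRSS B*, 2023.
- Liang, X., Sanderson, E., and Windmeijer, F. Selecting valid instrumental variables in linear models with multiple exposure variables. Preprint, 2022.
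- Mei, Z., Fan, Q., and Guo, Z. Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481, 2026.
- Miao, W., Ding, P., and Geng, Z. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA*, 2016.
- Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E., and Geng, Z. Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS J. Data Sci.*, 2024.
- Murray, R. M. and Sastry, S. S. Nonholonomic motion planning: Steering using sinusoids. *IEEE Trans. Automat. Control*, 1993.
- Newey, W. K. and Powell, J. L. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.
- Sun, B., Liu, Z., and Tchetgen Tchetgen, E. Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika*, 2023.
- Wang, L., Shao, J., and Fang, F. Propensity model selection with nonignorable nonresponse and instrument variable. *Statist. Sinica*, 2021.
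- Yu, M., Shi, X., and Tchetgen Tchetgen, E. Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152, 2025.
- Zhao, P., Wang, L., and Shao, J. Sufficient dimension reduction and instrument search for data with nonignorable nonresponse. *Bernoulli*, 2021.

## A. Related Work

**Shadow variables.** Identification with a known shadow variable is developed by d'Haultfoeuille (2010) and Miao et al. (2024). Li et al. (2023) use bridge functions for a known shadow variable. Searches for an unknown one use a parametric or semiparametric propensity (Wang et al., 2021; Zhao et al., 2021), or a parametric outcome law for the whole population, including nonrespondents (Chen et al., 2021; Chen & Shao, 2025). We model only the observed population.

**Counting valid instruments.** In linear models, Kang et al. (2016) use the majority rule, and Liang et al. (2022) give the bound $2s\ge p+d$. Theorem 5.3(i) is its shadow-variable analogue.

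The closest result is Proposition 1 of Mei et al. (2026): in a linear model with $d$ treatments, $d+1$ valid instruments suffice with probability one when the first-stage coefficients and the direct effects are random. Their guarantee for arbitrary direct effects needs a generalized majority. We obtain the count $d+1$ for all violations, including nonparametric ones, which is what permits a uniform rate.

Hartford et al. (2021) allow nonlinear models but assume that the modal candidate is valid. Sun et al. (2023) and Guo et al. (2022) exploit first-stage interactions or curvature, with violations that enter additively beside a constant exposure effect. Yu et al. (2025) treat invalid treatment proxies, given a valid outcome proxy and strengthened completeness conditions.

**Borrowed tools.** Bracket generation is the classical condition of Chow, Rashevskii and Hörmander (1967). Equation (1) is a form of Tweedie's formula (Efron, 2011). The example in Appendix D is modeled on chained systems (Murray & Sastry, 1993). Stage I uses the integration by parts of Härdle & Stoker (1989). Estimation over a union of convex models through pairs follows Cai & Low (2004) and Juditsky & Nemirovski (2020).

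## B. Proof of Lemma 3.3

**Step 1. Integrability.** Fix $x^0\in O$ and put $\theta^0=\eta(x^0)$. Choose a $d$-set $C\subset A$ with $J_C(x^0)$ invertible. Then $(\theta,y)=(\eta(x),x_{-C})$ are local coordinates, and $v$ depends only on $(u,y)$. Work on a relatively compact coordinate neighborhood $\{|\theta-\theta^0|<4\epsilon\}\times\mathcal Y$.

For $|\theta-\theta^0|<\epsilon$,
$$e^{\epsilon|u|+\theta^\top u}\le e^{2\epsilon|u|+\theta^{0\top}u}\le c_\epsilon\int_{|\theta'-\theta^0|<4\epsilon}e^{\theta'^\top u}\,d\theta'.$$
The second inequality follows by integrating only over the ball of radius $\epsilon$ centered at $\theta^0+3\epsilon u/|u|$. Multiply by $|v|$ and integrate against $\nu$. Since $\psi$ is bounded on this neighborhood,
$$K(e^{\epsilon|u|}|v|)(\theta,y)\le c\int_{|\theta'-\theta^0|<4\epsilon}K|v|(\theta',y)\,d\theta'.$$
The right side is integrable over $\mathcal Y$, which proves the first claim.

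**Step 2. Differentiation.** Let $\pi(u,x)=\exp\{\eta(x)^\top u-\psi(\eta(x))\}$. Then $\partial_j\pi=(\partial_j\eta)^\top(u-m)\pi$. For $j\in A$, the function $v$ does not depend on $x_j$. Integration by parts against a test function $\varphi$ gives
$$-\int(\partial_j\varphi)Kv\,dx=\int\varphi\,(\partial_j\eta)^\top K\big((u-m)v\big)\,dx.$$
Step 1 justifies Fubini's theorem. Multiplying by the coefficients of $V$ and summing proves (1). ∎

## C. Proof of Lemma 3.4

Work first near one point. Let $D_l^A$ be the $A$-field with coefficient vector $J_A^\top(J_AJ_A^\top)^{-1}e_l$, so that $D_l^A\eta=e_l$. Define $D_l^B$ in the same way. Their difference takes values in $N_{A\cup B}$.

By linkage, some null fields and iterated brackets $Z_1,\dots,Z_q$ form a local basis of $N_{A\cup B}$. Thus $D_l^A-D_l^B=\sum_ic_iZ_i$, with smooth $c_i$.

Expand each bracket into products of null fields, and group the products by their rightmost factor. This gives
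$$D_l^A-D_l^B=S_A+S_B,$$
where each term of $S_A$ ends in an $A$-null field and each term of $S_B$ ends in a $B$-null field. Define
$$M_l=m_l+D_l^A-S_A=m_l+D_l^B+S_B.$$

If $v\in\mathcal W_A(O)$, then (1) gives $S_AKv=0$ and $(m_l+D_l^A)Kv=K(u_lv)$. The first expression for $M_l$ therefore yields (2). The second does the same for $v\in\mathcal W_B(O)$.

Finally, multiply the local operators on the left by a locally finite smooth partition of unity, and add them. This preserves (2). The resulting operators have finite order on compact sets. ∎

## D. Proof of Theorem 3.5

There are finitely many pairs, so it suffices to treat one pair $A,B$ of $(d+1)$-sets. Put $t=|A\setminus B|$.

**Step 1. A polynomial criterion.** Define an $A$-field by
$$V_A\varphi=\det\frac{\partial(\varphi,\eta_1,\dots,\eta_d)}{\partial x_A}.$$
It is $A$-null, and it is nonzero exactly where $J_A$ has rank $d$. Define $V_B$ likewise. Set $W_0=V_B$ and $W_{k+1}=[V_A,W_k]$.

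Let $\Delta(\eta;x)$ be the Gram determinant of the $t+1$ vectors $V_A,W_0,\dots,W_{t-1}$ at $x$. Since $|A\cup B|-d=t+1$, the sets are linked wherever $\Delta\ne0$. The brackets used have length at most $d+1$. Moreover, $\Delta$ is a homogeneous polynomial in the derivatives of $\eta$ at $x$.

**Step 2. A witness.** We construct $q=\sum a_jx_j+\sum_{i<j}b_{ij}x_ix_j$ with $\Delta(q;x)\ne0$ for all $x\in\mathbb R^p$. If $t=0$, take any $d$ of the coordinates in $A$.

For $t\ge1$, name the coordinates in $A\setminus B$ as $y_0,\dots,y_{t-1}$, and those in $B\setminus A$ as $z_0,\dots,z_{t-1}$. As components of $q$, take the $d+1-t$ coordinates in $A\cap B$ and the $t-1$ functions
$$y_i-z_i+y_0z_{i-1},\qquad 1\le i<t.$$
The minors giving the coefficients of $\partial_{y_0}$ in $V_A$ and of $\partial_{z_0}$ in $V_B$ equal $\pm1$. Solving $V_Aq=V_Bq=0$ gives
$$V_A=\pm\Big(\partial_{y_0}-\sum_{i=1}^{t-1}z_{i-1}\partial_{y_i}\Big),\qquad V_B=\pm\sum_{i=0}^{t-1}y_0^{\,i}\,\partial_{z_i}.$$

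Now replace each coordinate $y_i$, for $i\ge1$, by $y_i-z_i+y_0z_{i-1}$. This is a global diffeomorphism. In the new coordinates $V_A=\pm\partial_{y_0}$, and $V_B$ has the same expression as before. Hence
$$W_k=\pm\sum_{i=k}^{t-1}\frac{i!}{(i-k)!}\,y_0^{\,i-k}\,\partial_{z_i}.$$
These fields form a triangular system with nonzero diagonal. Together with $V_A$, they are independent everywhere.

**Step 3. Genericity.** Fix $x$. If $\Delta$ has degree $N$, then for the witness $q$,
$$\lambda^{-N}\Delta(\eta^0+\lambda q;x)\to\Delta(q;x)\ne0\qquad(\lambda\to\infty).$$
So $\Delta(\eta;x)$ is a nonzero polynomial in $(a,b)$, and its zero set is null. Fubini's theorem proves (i).

For (ii), take $\eta^0=0$ and $x=0$. For almost every $(a,b)$, the corresponding polynomial $q$ has $\Delta\ne0$ near the origin. We have $\eta_\varepsilon(x)=\varepsilon^{-1}q(\varepsilon x)$, and this rescaling preserves linkage and bracket lengths. For small $\varepsilon$, the set $\varepsilon\overline\Omega$ lies in that neighborhood of the origin. ∎

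## E. Proof of Theorem 4.2

Condition on $\mathcal R$. Let $A^*$ be a true shadow $s$-set. Choose a version $w(u,x_{-A^*})$ that is defined everywhere and takes values in $[0,\Lambda]$.

**Step 1. The bridge identity.** Let $\hat K$ be the conditional expectation operator of $\hat P$. For every $B$, Lemma 3.4 gives $\hat K(\hat\mu w)=\mathcal T_{A^*B}\hat Kw$ as distributions near $\overline\Omega$. By mollification, this identity may be tested against the compactly supported $C^k$ function $\hat f$. The derivatives of $\hat f$ up to order $k$ vanish outside $\Omega$, so
$$\mathbb E_{\hat P}[w\hat\mu]=\int_\Omega(\hat Kw)\,\mathcal T_{A^*B}^*\hat f\,dx=\mathbb E_{\hat P}[w\hat h_{A^*B}].$$

**Step 2. Bias.** Put $G=w(\hat h_{A^*B}-\hat\mu)$. By Step 1,
$$\mathbb E_Q\hat h_{A^*B}-\tau=\int G\,d(P-\hat P)+\mathbb E_P[w(\hat\mu-\mu)].$$
By Cauchy–Schwarz, the first term has absolute value at most $H\{2\int G^2\,d(P+\hat P)\}^{1/2}\le2\Lambda\sigma H$. The second has absolute value at most $\Lambda\mathbb E_P|\hat\mu-\mu|$.

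**Step 3. Aggregation.** By definition,
$$\min_A\hat\tau_{AA^*}\le\hat\tau\le\max_B\hat\tau_{A^*B}.$$
Since $\hat\tau_{AA^*}=\hat\tau_{A^*A}$, it follows that $|\hat\tau-\tau|\le\max_B|\hat\tau_{A^*B}-\tau|$.

Each of these $\binom ps$ sample means has variance at most $\Lambda\sigma^2/n_{\mathcal O}$. Bound the largest squared centered error by the sum of the squared centered errors. Minkowski's inequality and Step 2 finish the proof. ∎

## F. Proof of Corollary 4.3

On the compact set $\overline\Omega$, the construction in Appendix C uses finitely many null fields, brackets and cutoff functions. For $\hat\eta$ near $\eta$, replace each $A$-null field by its orthogonal projection onto $\ker\hat J_A$, and likewise for $B$. The projected fields depend smoothly on $x$ and on the coefficients of $\hat\eta$.

The chosen brackets therefore remain independent on the supports of the cutoffs. The resulting $M_l$ have order at most $k$, with coefficients smooth in $x$ and in the parameters. Since $\hat\mu$ is affine in $u$, the same holds for $\mathcal T_{AB}$.

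With probability tending to one, the fitted model is thus regular, and
$$|\hat h_{AB}|\le c\prod_j(1-x_j^2)^{-k}.$$
Both $f$ and $\hat f$ are then at most $c\prod_j(1-x_j^2)^{2k+1}$, so $\sigma=O_p(1)$.

Finally, $H$ and $\mathbb E_P|\hat\mu-\mu|$ are locally bounded by a constant times the coefficient error. They are therefore $O_p(n_{\mathcal R}^{-1/2})$. None of these quantities depends on $Q$. Theorem 4.2 and Markov's inequality give the claim. ∎

## G. Proof of Theorem 5.2

Both parts follow from one construction.

**Lemma G.1.** *Let $A,B$ be $s$-sets. Let $F(\theta,x_{-A})$ and $G(\theta,x_{-B})$ be smooth and compactly supported. Put $\Phi=F-G$ and $\xi(x)=\nabla_\theta\Phi(\eta(x),x)$. Suppose that*
$$\Phi(\eta(x),x)=0\ \text{ and }\ \xi(x)\ne0\ \text{ on }\overline\Omega,\qquad \gamma:=\mathbb E_P[\beta^\top\xi]\ne0.$$
*Then $s$ shadow variables are insufficient.*

*Proof.* **Step 1. Approximation.** Fejér means on a large torus give real trigonometric polynomials $F_k(\theta,x_{-A})$ and $G_k(\theta,x_{-B})$. They converge to $F$ and $G$, with all derivatives, near the graph of $\eta$ over $\overline\Omega$. Put $\Phi_k=F_k-G_k$.

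Under $N(\theta,I_d)$, the function $e^{\mathrm i\omega^\top u+|\omega|^2/2}$ has mean $e^{\mathrm i\omega^\top\theta}$. Hence there are bounded real functions $v_k(u,x_{-A})$ and $v_k'(u,x_{-B})$ with means $F_k$ and $G_k$ under $N(\theta,I_d)$. Differentiating in $\theta$ gives the second of the following identities:
$$\int(v_k-v_k')\,dN(\theta,I_d)=\Phi_k,\qquad \int\mu\,(v_k-v_k')\,dN(\theta,I_d)=\mu(\theta,x)\Phi_k+\beta^\top\nabla_\theta\Phi_k.\tag{4}$$

**Step 2. Property (a).** The function $t\mapsto\Phi(\eta(x)+t\xi(x),x)$ vanishes at zero, with derivative $|\xi(x)|^2$. By compactness, its derivative is bounded below by a positive constant on some $[-t_0,t_0]\times\overline\Omega$.

For large $k$, the equation $\Phi_k(\eta(x)+t\xi(x),x)=0$ therefore has a unique root $t_k(x)\in(-t_0,t_0)$, and $t_k\to0$ uniformly. By the implicit function theorem and implicit differentiation, $t_k$ is smooth and all its derivatives tend to zero uniformly.

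Set $\eta_k=\eta+t_k\xi$, and let $P_k$ be the corresponding RCT law. By (4), $v_k$ and $v_k'$ have the same conditional mean given $X$ under $P_k$. They thus have a common mean $c_k$. Also by (4), $\mathbb E_{P_k}[\mu(v_k-v_k')]\to\gamma$.

For large $k$ and small $\delta>0$, the weights $1+\delta(v_k-c_k)$ and $1+\delta(v_k'-c_k)$ define two laws in $\mathcal Q_s(\Lambda)$. These have equal $X$-marginals and different TATEs.

**Step 3. Property (b).** Return to $P$, and center $v_k$ and $v_k'$ at their $P$-means. The difference of these means tends to zero, so (4) gives
$$\epsilon_k:=\|K(v_k-v_k')\|_\infty\to0,\qquad \mathbb E_P[\mu(v_k-v_k')]\to\gamma.$$

Fix a large $k$, write $n=n_{\mathcal O}$, and put $\delta_n=4C/(|\gamma|\sqrt n)$. For large $n$, the weights $1+\delta_nv_k$ and $1+\delta_nv_k'$ define laws in $\mathcal Q_s(\Lambda)$. Their TATEs differ by at least $2C/\sqrt n$.

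The $\chi^2$ divergence between their $X$-marginals is at most $\Lambda\delta_n^2\epsilon_k^2$. By Pinsker's inequality, the total variation distance between the two laws of the target sample is at most $4C\sqrt\Lambda\,\epsilon_k/|\gamma|$. Every estimator therefore errs by at least $C/\sqrt n$, under one of the two laws, with probability at least
$$\tfrac12\big(1-4C\sqrt\Lambda\,\epsilon_k/|\gamma|\big).$$
Let $n\to\infty$ and then $k\to\infty$. ∎

**Proof of (i).** Fix a $d$-set $A$ and put $z=J_A^{-1}\beta$. Choose $j\in A$ with $z_j\not\equiv0$. Form $B$ from $A$ by replacing $j$ with an index outside $A$. Choose a smooth positive $\rho$ with $\mathbb E_P[\rho z_j]\ne0$. Either $\rho=1$ works, or we add to it a bump supported where $z_j$ has one sign.

The functions $(\eta,x_{-B})$ are coordinates near $\overline\Omega$, and they include $x_j$. Express $\rho$ in these coordinates, extend it smoothly, integrate in $x_j$, and cut off away from the image of $\overline\Omega$. This gives $G$ with $(\partial_jG)(\eta(x),x_{-B})=\rho(x)$ near $\overline\Omega$.

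Since $(\eta,x_{-A})$ are also coordinates, there is a smooth compactly supported $F$ with $F(\eta(x),x_{-A})=G(\eta(x),x_{-B})$ near $\overline\Omega$. Differentiating this identity in $x_A$ yields $\xi^\top J_A=\rho e_j^\top$. Hence $\xi\ne0$ and $\beta^\top\xi=\rho z_j$, so Lemma G.1 applies.

**Proof of (ii).** Let $\mathcal D(x)$ be the span at $x$ of the null fields and their brackets. Choose a point $x^0$ of the open set at which $\dim\mathcal D$ is maximal. Near $x^0$, $\mathcal D$ has constant rank and is closed under brackets. It contains $N_A+N_B$ and is a proper subspace of $N_{A\cup B}$.

The space $N_{A\cup B}$ is spanned by $N_A+N_B$ and the fields $D_l^A-D_l^B$ of Appendix C. To see this, split a vector of $N_{A\cup B}$ into a part supported on $A$ and a part supported on $B$. Their images under the derivative of $\eta$ are $c$ and $-c$, for some $c\in\mathbb R^d$. Subtracting $\sum_lc_l(D_l^A-D_l^B)$ leaves an element of $N_A+N_B$.

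Consequently, $D_l^A-D_l^B\notin\mathcal D$ at $x^0$ for some $l$. Frobenius' theorem provides a smooth function $I$ near $x^0$ that is annihilated by $\mathcal D$ and satisfies $(D_l^A-D_l^B)I>0$.

The submersion $x\mapsto(\eta,x_{-A})$ has kernel $N_A$, so locally $I=F(\eta,x_{-A})$. Likewise $I=G(\eta,x_{-B})$. Then
$$\xi_l=(D_l^A-D_l^B)I>0.$$
Restrict to a small box and cut off $F$ and $G$. Lemma G.1 applies with $\beta=e_l$. ∎

## H. Proof of Theorem 5.3

**Step 1. A source of nonidentification.** Suppose that bounded functions $c,\phi,\chi$ satisfy
$$c(x_{-A})^\top\eta(x)=\phi(x_{-A})+\chi(x_{-B}).\tag{5}$$
Put $Z=\mathbb E_Pe^\chi$, and define
$$w=e^\chi/Z,\qquad w'=e^{c^\top u-|c|^2/2-\phi}/Z.$$
These weights have shadow sets $B$ and $A$, and $Kw=Kw'$. The target laws of $U$ given $X$ are $N(\eta,I_d)$ and $N(\eta+c,I_d)$. The two TATEs therefore differ by $\mathbb E_P[w\,c^\top\beta]$.

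**Step 2. Proof of (i).** If $2s\ge p+d$, any two $s$-sets share at least $d$ indices. They are then linked, and Theorem 3.2 applies.

Otherwise, $\max(0,2s-p)\le d-1$. Choose a vector $c$ in the basis dual to $a_1,\dots,a_d$ with $c^\top\beta\ne0$. It annihilates $d-1$ of the $a_j$. Choose $s$-sets $A,B$ whose intersection lies among these $d-1$ indices. Every nonzero term of $c^\top\eta$ then avoids $A$ or avoids $B$. So (5) holds, and Step 1 gives two different TATEs.

**Step 3. Necessity in (ii).** Suppose that disjoint $s$-sets $A,B$ have no edge between them. Every monomial of $\eta$ then avoids $A$ or avoids $B$, so (5) holds with $c=1$.

If $s=1$, take $A=\{1\}$, $B=\{2\}$ and $c=1/\partial_1\eta$. This function is bounded, has constant sign, and does not depend on $x_1$. Moreover, $c\eta=x_1+\phi(x_{-1})$, so (5) holds. In both cases Step 1 gives different TATEs.

**Step 4. Sufficiency in (ii).** For almost every coefficient vector, all $\partial_j\eta$ are nonzero almost everywhere. Intersecting $s$-sets are then linked almost everywhere.

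Let $A,B$ be disjoint. Since $s\ge2$ and an edge joins them, we may label the indices so that $1,2\in A$, $3,4\in B$ and $13\in\Gamma$. The space $N_A+N_B$ has codimension one in $N_{A\cup B}$, and it does not contain $D_1-D_3$. By (3), the sets are linked wherever $\kappa\ne0$.

The expression $\kappa\prod_{i=1}^4\partial_i\eta$ is a polynomial in $(a,b,x)$. It equals $1$ when $x=0$, all $a_j=1$, $b_{13}=1$, and the other $b_{ij}$ vanish. By Fubini's theorem, for almost every $(a,b)$ it is nonzero at almost every $x$. Theorem 3.2 completes the proof. ∎
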